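# Outcome Privacy Can Be Free in Randomized Experiments With Cheaters: A Self-Calibrating Design and Its Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized response protects the outcomes of participants in a randomized control trial (RCT), but at privacy level $\epsilon$ it multiplies both the standard error and the bias from cheaters by about $1/\epsilon$. We show that both costs can be avoided when the treatment assignment stays with the participant. Our design uses the assignment to mask the outcome and tunes the mask from earlier masked reports. Privacy is measured by what the released data reveal about a participant's outcome to an observer who knows the population but not that participant's assignment. An ordinary local differential privacy guarantee at a moderate level can be kept alongside. For a binary outcome, $n$ participants and a fraction $\lambda\lesssim\epsilon$ of arbitrary cheaters, the minimax error for the average treatment effect is of order

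$$(n^{-1/2}+\lambda)\left(1+\epsilon^{-1}e^{-\Theta(n\epsilon^2/\log(1/\beta))}\right),$$

where $\beta$ is the probability that the privacy guarantee fails. For $\beta=n^{-6}$, the error matches the rate of a non-private RCT once $\epsilon$ exceeds a multiple of $\log n/\sqrt n$. No polynomial rate is possible for $\epsilon$ of smaller order, and no consistent estimator exists when $\lambda$ exceeds a multiple of $\epsilon$. We also derive the exact efficiency bound as $\epsilon\to0$ and the cost of privacy for non-binary outcomes.

## 1 Introduction

### 1.1 Motivation: Must Privacy Be Paid for Twice?

Kancharla and Kang (2021) proposed an RCT in which participants report a sensitive outcome through forced randomized response. They allowed for *cheaters*, who distrust the investigator and depart from the protocol. Their hope was that a strong privacy guarantee would encourage honest participation.

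Such a design pays for privacy twice. At privacy level $\epsilon$, a report carries a signal of size about $\epsilon$, which the investigator must scale up. The standard error becomes $1/(\epsilon\sqrt n)$, and a fraction $\lambda$ of arbitrary cheaters can cause a bias of $\lambda/\epsilon$. The second cost undermines the purpose of the design. If halving $\epsilon$ halves the number of cheaters, it also doubles the influence of each one, and the bias does not move.

An experiment has a resource that a survey lacks. Each participant already holds a fair coin, the treatment assignment, and the estimand is the association between that coin and the outcome. This paper asks whether the association can be learned while almost nothing is learned about any participant's outcome.

### 1.2 Review of Existing Approaches to Private Outcomes

One approach is local differential privacy, which goes back to Warner (1965). The rate $1/(\epsilon\sqrt n)$ is optimal for means (Duchi et al., 2018) and for treatment effects, including when the assignment is also privatized (Ohnishi and Awan, 2025). Cheu et al. (2021) showed that the bias $\lambda/\epsilon$ is unavoidable; see also Acharya et al. (2021). Clark and Desharnais (1998) correct for cheaters by restricting their behavior. Ambainis et al. (2004) and Moran and Naor (2006) enforce the randomization with cryptographic or physical devices, which leaves the standard error unchanged.

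Another approach protects only the sensitive part of a record and averages over the rest. This is the jeopardy ratio of Leysieffer and Warner (1976) and an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014). When the population distribution is known, a report can be informative and yet independent of the sensitive variable (Rassouli and Gündüz, 2021; Strack and Yang, 2024).

The closest work is Lopuhaä-Zwakenberg and Goseling (2021), who treat an unknown distribution. They show that a fixed mechanism that is private for every distribution is nearly locally differentially private, and they do better using a confidence set built from a public sample. A study with sensitive outcomes usually has no such sample.

### 1.3 Our Contributions

We propose a sequential design that needs no public sample, trusted curator or cryptography. Our main result, Theorem 3, determines its error and shows that no sequential design does better. In particular, the price of privacy for a binary outcome falls from $1/\epsilon$ to a constant exponentially fast in $n\epsilon^2/\log(1/\beta)$. This applies to the sampling error and to the bias from cheaters alike.

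We then find the exact efficiency bound as $\epsilon\to0$ (Theorem 4) and the extra cost for non-binary outcomes (Theorem 5). Finally, when the rate of cheating is a small multiple of $\epsilon$, our design estimates the effect in the whole population at a nearly root-$n$ rate. No $\epsilon$-locally private design is even uniformly consistent in that setting (Corollary 1).

Our guarantee at level $\epsilon$ is weaker than $\epsilon$-local differential privacy, and Theorem 3(c) shows that some weakening is necessary. Several ingredients are borrowed. The final question resembles the crosswise model of Yu et al. (2008) and privatizes an inverse probability weighted term, as in Ohnishi and Awan (2025). Amplifying a shrinking estimation error follows the feedback scheme of Schalkwijk and Kailath (1966). To our knowledge, the private calibration, the matching lower bounds and the efficiency bound are new. All proofs are in the supplementary materials.

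## 2 Setup, Privacy, and Cheaters

### 2.1 Review: Notation and Potential Outcomes

Participants $i=1,\ldots,n$ arrive in order. Participant $i$ has an assignment $A_i\in\{0,1\}$, a cheater status $C_i\in\{0,1\}$ and potential outcomes $Y_i(0),Y_i(1)\in\mathcal Y$. Here $\mathcal Y\subset[0,1]$ has $K$ points, including $0$ and $1$. We assume the following.

- **(A1)** Consistency: $Y_i=Y_i(A_i)$.
- **(A2)** Randomization: the vectors $(C_i,Y_i(0),Y_i(1),A_i)$ are i.i.d., and $A_i$ is a fair coin independent of the other three entries.

Let $P$ be the law of $(A_i,Y_i)$ given $C_i=0$, and write

$$m_y=P(Y=y),\qquad \pi_y=P(A=1\mid Y=y).$$

We set $\pi_y=1/2$ if $m_y=0$. Let $\mathcal P_\kappa$ be the set of such laws with $\min_y m_y\ge\kappa$. The estimand is the effect among non-cheaters, $\tau=E[Y_i(1)-Y_i(0)\mid C_i=0]$. For every real $b$,

$$\tau/2=E_P[(2A-1)(Y-b)]=\sum_y m_y(2\pi_y-1)(y-b).\tag{1}$$

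For a binary outcome we write $m=m_1$ and $M=\max(m,1-m)$.

### 2.2 Privatizing Outcomes With a Hidden Assignment

The assignment is made on the participant's side, for example by the application that delivers the treatment, and it is not logged. The history $H_i$ consists of any public randomness and the earlier reports $Z_1,\ldots,Z_{i-1}$. A *design* chooses a kernel $Q_i(z\mid a,y)$ on a finite set as a function of $H_i$. A non-cheater reports $Z_i\sim Q_i(\cdot\mid A_i,Y_i)$, and the whole transcript $T=H_{n+1}$ is released.

**Definition 2.1 (Local differential privacy).** A design is $\epsilon_0$-locally differentially private if $Q_i(z\mid a,y)\le e^{\epsilon_0}Q_i(z\mid a',y')$ for all histories and arguments.

**Definition 2.2 (Outcome privacy).** A design is $(\epsilon,\beta)$-outcome private if

$$\Pr(T\in E\mid Y_i=y,C_i=0)\le e^\epsilon\Pr(T\in E\mid Y_i=y',C_i=0)+\beta$$

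for every $P$, every cheating strategy allowed in Section 2.3, every $i$, every event $E$ and all $y,y'$ with $m_y,m_{y'}>0$.

Definition 2.2 bounds the evidence that the release provides about $Y_i$, even to an observer who knows $P$ exactly. If the kernels do not depend on $a$, it is the usual approximate differential privacy of the outcome. Otherwise it presumes that the observer has no separate information about $A_i$. Definition 2.1 presumes nothing about the observer. Our design satisfies both, with a moderate $\epsilon_0$ and a much smaller $\epsilon$.

### 2.3 Cheaters

- **(A3)** Proportion of cheaters: $\Pr(C_i=1)\le\lambda\le1/2$.
- **(A4)** Cheaters' reports: a cheater's report is an arbitrary randomized function of the design, $P$, $H_i$ and the data of the cheaters who have arrived so far, including his or her own.

Cheaters may thus collude, use their assignments, and try to spoil the privacy of others by misleading the design. Under (A1)-(A3), $\tau$ differs from the whole-population effect by at most $2\lambda$.

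We do not estimate the proportion of cheaters. The split-sample formula of Kancharla and Kang (2021) equals that proportion times $1-2\bar c$ when cheaters' mean report is $\bar c$ in both subsamples, so it does not apply under (A4).

## 3 Calibrated Crosswise Randomized Controlled Trial

### 3.1 Protocol

To *ask the question* $g$ is to request a report $Z\in\{-1,1\}$ with mean $g(A,Y)$. Consider

$$g_{b,s}(a,y)=s(2a-1)(y-b).$$

By (1), the report has mean $s\tau/2$ for every $b$. Given $Y=y$, its mean is $s(2\pi_y-1)(y-b)$. For a binary outcome,

$$m(2\pi_1-1)=\tau/2=-(1-m)(2\pi_0-1),\tag{2}$$

so at $b=1-m$ the two conditional means coincide. The report is then independent of the outcome, although its mean identifies $\tau$.

The difficulty is that the right $b$ is unknown. A pilot study using ordinary randomized response estimates $m$ with error $(n^{-1/2}+\lambda)/\epsilon$, and this error reappears as privacy loss. Such a pilot suffices only when $\epsilon^2\gtrsim n^{-1/2}+\lambda$. Instead, we learn the $\pi_y$ with questions that grow stronger as our uncertainty shrinks.

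The calibrated crosswise RCT (CC-RCT) takes as inputs:

- $\epsilon\in(0,1]$ and $\beta\in(0,\epsilon]$;
- $\epsilon_0\in(0,\infty]$, with $\rho=\tanh(\epsilon_0/2)\ge\epsilon$;
- $\kappa\in(0,1/2)$ and a target width $r\in[\epsilon/\rho,1]$.

Set

$$\eta=\frac{\kappa\epsilon}{32},\qquad J=\left\lceil\frac{\log(1/r)}{\log(4/3)}\right\rceil,\qquad N=\left\lceil\frac{8}{\eta^2}\log\frac{4KJ}{\beta}\right\rceil.$$

**Step 1 (Calibration).** Start with $I_y=[0,1]$ for each $y$. In each of $J$ rounds and for each $y$, write $I_y=[l,l+w]$, $t_1=l+w/4$ and $t_2=l+3w/4$. For $k=1,2$, ask $N$ new participants the question

$$g(a,y')=\frac{\epsilon}{2w}\,\mathbf 1\{y'=y\}\,(a-t_k),$$

and let $\bar Z_k$ be their average report. If $\bar Z_1>\eta$, replace $I_y$ by $[t_1,l+w]$. Otherwise, if $\bar Z_2<-\eta$, replace it by $[l,t_2]$. In the remaining case, leave it unchanged. This step uses $n_0=2KJN$ participants, with $n_0=0$ if $J=0$.

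**Step 2 (Certification).** Call $(b,s)\in[0,1]\times[0,\infty)$ *certified* if $|g_{b,s}|\le\rho$ and

$$1+zs(2t-1)(y-b)\le e^\epsilon\{1+zs(2t'-1)(y'-b)\}$$

for all $z=\pm1$, $y\ne y'$, $t\in I_y$ and $t'\in I_{y'}$. Choose a certified pair with the largest $s$, breaking ties by the smallest $b$. This is a linear program in $(s,sb)$.

**Step 3 (Estimation).** Ask the remaining $n_1=n-n_0$ participants $g_{b,s}$. With $\bar Z$ their average report, return $\widehat\tau=2\bar Z/s$.

### 3.2 Privacy Guarantee

**Theorem 1 (Privacy of CC-RCT).** *A CC-RCT is $\epsilon_0$-locally differentially private. If $\lambda\le\kappa\epsilon/64$, it is also $(\epsilon,\beta)$-outcome private.*

The guarantee covers the participants in the calibration step, and it holds whether or not $P\in\mathcal P_\kappa$. If some outcome is rarer than anticipated, its interval may stop shrinking, and the design then asks weaker questions.

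### 3.3 Estimation of the Average Treatment Effect

The error depends on the population through

$$\Gamma(P)=\min_{b\in\mathbb R}\ \max_{y,y'}\big\{(2\pi_y-1)(y-b)-(2\pi_{y'}-1)(y'-b)\big\}.$$

By (2), $\Gamma(P)=0$ for every binary outcome with $0<m<1$. In general, $\Gamma(P)\le\max_y|2\pi_y-1|$, so $\Gamma$ is small when the two arms have similar outcome distributions.

**Theorem 2 (Error of CC-RCT).** *Suppose $P\in\mathcal P_\kappa$, $\lambda\le\kappa\epsilon/64$ and $n_0\le n/2$. Then, for every cheating strategy,*

$$E|\widehat\tau-\tau|\le\left(\sqrt{2/n}+2\lambda\right)\frac{4\Gamma(P)+20r}{\epsilon}.$$

*For every $P$ and $\lambda$, the interval $\widehat\tau\pm(2/s)\{2\lambda+\sqrt{2\log(2/\alpha)/n_1}\}$ covers $\tau$ with probability at least $1-\alpha$. Without cheaters, $\widehat\tau$ is unbiased.*

For a binary outcome and $r=\epsilon/\rho$, the error is $O\{(n^{-1/2}+\lambda)/\rho\}$. This is the order obtained from randomized response at level $\epsilon_0$ alone. The stronger guarantee at level $\epsilon$ costs an *additive* number $n_0$ of participants, which grows like $\epsilon^{-2}$ times logarithmic factors.

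### 3.4 The Minimax Cost of Privacy and Cheating

Let the outcome be binary and fix $\kappa\le1/4$. Define

$$R=\inf\ \sup\ E|\widehat\tau-\tau|.$$

The infimum is over all $(\epsilon,\beta)$-outcome private designs and all estimators. The supremum is over $P\in\mathcal P_\kappa$ and all cheating allowed by (A3) and (A4). Below, $c$ and $C$ are positive constants that depend only on $\kappa$.

**Theorem 3 (Minimax Error).** *Let $n\ge2$, $n^{-1/2}\le\epsilon\le1$, $0<\beta\le n^{-6}$ and $L=\log(1/\beta)$.*

*(a) If $\lambda\le\kappa\epsilon/64$, then*

$$c\,(n^{-1/2}+\lambda)\left(1+\frac{e^{-Cn\epsilon^2/L}}{\epsilon}\right)\le R\le C\,(n^{-1/2}+\lambda)\left(1+\frac{e^{-cn\epsilon^2/L}}{\epsilon}\right),$$

*and a CC-RCT attains the upper bound.*

*(b) If $\lambda\ge80\epsilon$, then $R\ge c$.*

*(c) For comparison, take any $\epsilon\in(0,1]$ and any design with $Q_i(z\mid a,y)\le e^\epsilon Q_i(z\mid a,y')$ for all histories and arguments. Its worst-case error is at least $c\min\{1,(n^{-1/2}+\lambda)/\epsilon\}$.*

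Part (c) is the known barrier of Duchi et al. (2018) and Cheu et al. (2021), restated for our setting. It covers every $\epsilon$-locally differentially private design, as well as designs that release the assignment with an $\epsilon$-private outcome.

Parts (a) and (b) describe two thresholds. Take $\beta=n^{-6}$.

- If $\epsilon\ge C\log n/\sqrt n$ and $\lambda\le c\epsilon$, the error is of order $n^{-1/2}+\lambda$. This is the minimax rate with no privacy at all.
- If $\epsilon=o(\log n/\sqrt n)$, the error is at least $n^{-o(1)}$, even without cheaters.
- If $\lambda\ge80\epsilon$, no sample size helps.

The reason for the lower bound is that a strong question is private only for a narrow range of populations. Before asking it, a design must have ruled out the other populations with error probability about $\beta$. We show that each halving of that range takes of order $L/\epsilon^2$ participants, and that one participant cannot contribute fully to many halvings.

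### 3.5 Efficiency as the Privacy Loss Vanishes

Without privacy or cheaters, the difference-in-means estimator for a binary outcome has asymptotic variance $4m(1-m)-\tau^2$. Under forced randomized response, the variance grows like $4/\epsilon^2$. The next theorem gives the exact bound under outcome privacy.

**Theorem 4 (Asymptotic Efficiency).** *Let the outcome be binary and $\lambda=0$. Suppose $\kappa<m<1-\kappa$ and all four cells of $P$ are positive.*

*(a) Let $\beta=n^{-6}$, $\epsilon_0=\infty$, $\epsilon\to0$ and $\sqrt n\,\epsilon/\log n\to\infty$. Choose $r=o(\epsilon)$ with $\sqrt n\,r/\log n\to\infty$, and run Step 1 with $r$ in place of $\epsilon$. The design is $(\epsilon,\beta)$-outcome private, and $\sqrt n(\widehat\tau-\tau)\xrightarrow{d}N(0,V)$, where*

$$V=4M^2-\tau^2\ \text{ if }\tau\ne0,\qquad V=1\ \text{ if }\tau=0.$$

*(b) Let $\tau\ne0$. For any sequence of $(\epsilon,\beta)$-outcome private designs with $\epsilon,\beta\to0$, and any estimators $\widetilde\tau$,*

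$$\lim_{h\to\infty}\liminf_{n\to\infty}\ \sup_{\|P'-P\|_1\le h/\sqrt n} nE_{P'}\{\widetilde\tau-\tau(P')\}^2\ge4M^2-\tau^2.$$

*The design in (a) attains this bound.*

For $\tau\neq0$, the efficiency relative to a traditional RCT is therefore

$$\frac{4m(1-m)-\tau^2}{4M^2-\tau^2}.$$

It stays positive as $\epsilon\to0$, whereas the corresponding ratio in Theorem 4 of Kancharla and Kang (2021) tends to zero. When $m=1/2$ it equals one. In that case the privacy loss vanishes with no loss of efficiency.

### 3.6 Non-Binary Outcomes

With three or more outcome values, $\Gamma$ can be positive. For instance, if $\mathcal Y=\{0,1/2,1\}$ and the values $2\pi_y-1$ are $(-\Delta,0,\Delta)$, then $\Gamma=\Delta/2$. The next theorem shows that the term $\Gamma/\epsilon$ in Theorem 2 is necessary at each population.

**Theorem 5 (Cost for General Outcomes).** *Let $P\in\mathcal P_\kappa$, $n\ge\max(10,2K)$, $\epsilon\le1$ and $\beta\le n^{-6}$. Put $\Lambda=\max\{\lambda,1/(10\sqrt n)\}$. There is a $P'\in\mathcal P_{\kappa/2}$ with the same $\pi_y$ as $P$ such that the following holds. For every $(\epsilon,\beta)$-outcome private design and every estimator, the error under $P$ or under $P'$ is at least*

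$$\tfrac14\,\Gamma(P)\min\{\kappa,\Lambda/\epsilon\}$$

*for some cheating strategy.*

Thus, when calibration is affordable, the factor $1/\epsilon$ is replaced by $1+\Gamma/\epsilon$. Privacy is paid for only to the extent that the effect is not determined by the $\pi_y$. These are the quantities that a case-control study identifies, and $\Gamma=0$ for binary outcomes because the known assignment probability supplies the rest.

## 4 Evaluating Programs When Cheating Responds to Privacy

We return to the hope that privacy encourages honesty. Let the outcome be binary, and suppose that offering level $\epsilon$ leaves a fraction of cheaters of at most $\zeta\epsilon$. Who cheats may depend on $\epsilon$ and on the potential outcomes. We assume that the non-cheaters' law lies in $\mathcal P_\kappa$, with $\kappa\le1/4$. The target is now $\tau_{\rm all}=E[Y_i(1)-Y_i(0)]$.

**Corollary 1 (Whole-Population Effect).** *Let $0<\zeta\le\kappa/64$. For large $n$, a CC-RCT with $\epsilon=C\log n/\sqrt n$ and $\beta=n^{-6}$ satisfies*

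$$E|\widehat\tau-\tau_{\rm all}|=O(\log n/\sqrt n).$$

*Every design covered by Theorem 3(c) has worst-case error at least $c\zeta$, for every $n$ and every $\epsilon\le1$.*

Under ordinary randomized response, offering more privacy does not remove the worst-case bias. Under a CC-RCT it does, because the remaining cheaters gain no extra influence.

## 5 Conclusion and Discussion

For a binary outcome, a hidden assignment makes it possible to estimate a treatment effect at the non-private rate while the privacy loss about each outcome tends to zero. We determined when this is possible, how many cheaters it tolerates, and the best attainable variance.

The results have limits. A report does carry information about the pair $(A_i,Y_i)$, and hence about the pair of potential outcomes. That information is protected only at level $\epsilon_0$, as is the outcome of a participant whose assignment becomes known. Covariates available to the observer must be conditioned on. With finitely many strata, this can be done by running the design within each stratum.

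Our constants are not optimized, so the design as stated suits large online experiments rather than a single classroom. The exact breakdown value of $\lambda/\epsilon$, and extensions to continuous outcomes and covariates, remain open.

## Supplementary Materials

### A.1 Two Lemmas

Let $\mathcal F_{i-1}$ be generated by the public randomness and all variables of the participants before $i$. Write

$$k_{i,y}(z)=\pi_yQ_i(z\mid1,y)+(1-\pi_y)Q_i(z\mid0,y),\qquad f_i=\sum_ym_yk_{i,y}.$$

Given the history, $k_{i,y}$ is the law of a non-cheater's report when $Y_i=y$, and $f_i$ is its marginal law. Define

$$D_i^{y,y'}=\sum_z\{k_{i,y}(z)-e^\epsilon k_{i,y'}(z)\}_+\in[0,1].$$

**Lemma 1.** *A design is $(\epsilon,\beta)$-outcome private if and only if $ED_i^{y,y'}\le\beta$ for all $P$, cheating strategies, $i$, $y$ and $y'$ as in Definition 2.2.*

*Proof.* Participant $i$'s data are independent of $\mathcal F_{i-1}$. Given $C_i=0$, later reports depend on these data only through $Z_i$. Hence

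$$\Pr(T\in E\mid Y_i=y,C_i=0)=E\sum_zk_{i,y}(z)\Psi(z),$$

where $\Psi(z)=\Pr(T\in E\mid\mathcal F_{i-1},C_i=0,Z_i=z)\in[0,1]$ does not depend on $y$. So the probability under $y$, minus $e^\epsilon$ times the probability under $y'$, is at most $ED_i^{y,y'}$. Equality holds for the event $\{k_{i,y}(Z_i)>e^\epsilon k_{i,y'}(Z_i)\}$. ∎

Call $\sigma\in\{1,\ldots,n+1\}$ *predictable* if each event $\{\sigma=i\}$ is determined by $H_i$. Throughout, $\Lambda=\max\{\lambda,1/(10\sqrt n)\}$.

**Lemma 2.** *Fix a design and laws $P,P'$ with report laws $f_i,f_i'$. Let $\sigma$ be predictable. Suppose that, at every step $i<\sigma$,*

$$\sum_z\big(|f_i(z)-f_i'(z)|-uf_i'(z)\big)_+\le x,\tag{3}$$

*where $u\le\Lambda$ and $nx\le1/100$.*

*(i) There is a cheating strategy under $P'$ for which the law of $H_\sigma$ is within total variation $1/4$ of its law under $P$ without cheaters. If $u\le\lambda$, the distance can be made at most $nx$.*

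*(ii) If also $\Pr(\sigma\le n)\le1/4$ under $P$ without cheaters, then every estimator has error at least $|\tau(P)-\tau(P')|/4$ in one of these two settings.*

*Proof.* Suppose first that $u\le\lambda$. Under $P'$, let cheaters occur at rate $\lambda$ and report from the law proportional to $\{f_i-(1-\lambda)f_i'\}_+$. The resulting mixture exceeds $f_i$ by exactly $\{(1-\lambda)f_i'-f_i\}_+$ wherever it exceeds $f_i$. By (3), this excess has total mass at most $x$. Coupling step by step bounds the distance by $nx$.

Otherwise $u\le1/(10\sqrt n)$, and we use no cheaters. Let $\xi$ be the summand in (3). Where $\xi\le uf_i'$, we have $(\sqrt{f_i}-\sqrt{f_i'})^2\le4u^2f_i'$. Elsewhere this square is at most $|f_i-f_i'|\le2\xi$. Each step before $\sigma$ therefore has Hellinger affinity at least $1-2u^2-x$. By backward induction, the two laws of $H_\sigma$ have affinity at least $1-n(2u^2+x)$. Their distance is at most $\sqrt{2n(2u^2+x)}\le1/4$.

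For (ii), note that $T=H_\sigma$ on $\{\sigma=n+1\}$. The laws of $T$ are thus within $1/4+1/4$ of each other. The two expected errors sum to at least $|\tau(P)-\tau(P')|(1-1/2)$, by Le Cam's two-point inequality. ∎

### A.2 Proofs of Theorems 1 and 2

Let $\lambda'\le\lambda$ be the actual proportion of cheaters. When question $g$ is asked,

$$\big|E[Z_i\mid\mathcal F_{i-1}]-(1-\lambda')E_Pg\big|\le\lambda.\tag{4}$$

Call a calibration batch *good* if its average is within $\eta/2$ of the average of its conditional means. By the Azuma–Hoeffding inequality, a batch fails to be good with probability at most $2e^{-N\eta^2/8}\le\beta/(2KJ)$. So all batches are good with probability at least $1-\beta$.

Suppose $\lambda\le\kappa\epsilon/64=\eta/2$. Then a good batch satisfies

$$\Big|\bar Z_k-(1-\lambda')\frac{\epsilon}{2w}m_y(\pi_y-t_k)\Big|\le\eta.\tag{5}$$

By (5), $\bar Z_1>\eta$ implies $\pi_y>t_1$, and $\bar Z_2<-\eta$ implies $\pi_y<t_2$. So $\pi_y\in I_y$ for every $y$ as long as all completed batches are good.

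*Proof of Theorem 1.* Every calibration question is asked with $w\ge(3/4)^{J-1}>r\ge\epsilon/\rho$. Thus all questions satisfy $|g|\le\rho$. Since $(1+\rho)/(1-\rho)=e^{\epsilon_0}$, Definition 2.1 holds.

Suppose that all batches completed before participant $i$ are good. In Step 1, the conditional mean of the report is $(\epsilon/2w)(\pi_y-t_k)\in[-\epsilon/2,\epsilon/2]$ for the queried outcome and zero for the others. As $e^{-\epsilon}\le1-\epsilon/2$ and $1+\epsilon/2\le e^\epsilon$, all the $D_i^{y,y'}$ vanish. In Step 3, they vanish by certification, applied at $t=\pi_y$ and $t'=\pi_{y'}$. Hence $ED_i^{y,y'}\le\beta$, and Lemma 1 applies. ∎

*Proof of Theorem 2.* Suppose all batches are good and $P\in\mathcal P_\kappa$. In each round, either $\pi_y-t_1\ge w/4$ or $t_2-\pi_y\ge w/4$. The corresponding signal in (5) has magnitude at least $(1-\lambda')\kappa\epsilon/8>2\eta$. So every interval shrinks in every round, and the final widths are at most $r$.

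The minimum defining $\Gamma$ is attained at some $b^*\in[0,1]$. To see this, note that $\sum_ym_y(2\pi_y-1)=0$, so the values $2\pi_y-1$ either all vanish or take both signs. In the latter case, as $b$ moves away from $[0,1]$, the largest of the $(2\pi_y-1)(y-b)$ increases and the smallest decreases.

Take $s^*=\epsilon/(2\Gamma+8r)\le\rho/8$. For $t\in I_y$, the numbers $s^*(2t-1)(y-b^*)$ have magnitude at most $1/8$. Any two of them differ by at most $s^*(\Gamma+4r)=\epsilon/2$. The ratios in Step 2 are therefore at most $1+4\epsilon/7\le e^\epsilon$, so $(b^*,s^*)$ is certified and $s\ge s^*$.

The pair $(1/2,\epsilon/2)$ is certified whatever the intervals are, so $s\ge\epsilon/2$ always. Using $\beta\le r$,

$$E(2/s)\le\frac{4\Gamma+16r+4\beta}{\epsilon}\le\frac{4\Gamma+20r}{\epsilon}.$$

Now condition on Step 1. By (1) and (4), each report in Step 3 has conditional mean within $2\lambda$ of $s\tau/2$. The centered reports are martingale differences with variance at most one. Thus $E|\bar Z-s\tau/2|\le2\lambda+n_1^{-1/2}$, which gives the error bound. The same decomposition gives unbiasedness when $\lambda=0$, and the confidence interval by the Azuma–Hoeffding inequality. ∎

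### A.3 Proof of Theorem 3

**Upper bound.** Take $\epsilon_0=\infty$, $J^*=\lfloor cn\epsilon^2/L\rfloor$ and $r=\max\{\epsilon,(3/4)^{J^*}\}$. Then $J\le J^*$ and $J\le2\log n+1$, so $N\le CL/\epsilon^2$. For $c$ small enough, $n_0\le n/2$. Theorems 1 and 2, with $\Gamma=0$, give the bound.

**A family of populations.** For $0\le\theta\le1/8$, define $P_\theta$ by

$$\pi_0=\tfrac14,\qquad\pi_1=\tfrac34+\theta,\qquad m(\theta)=\frac1{2+4\theta}\in\left[\tfrac25,\tfrac12\right].$$

Then $P_\theta(A=1)=1/2$, and every cell has probability at least $1/20$. Also $\tau(P_\theta)=1-m(\theta)$ and $\theta/2\le m(0)-m(\theta)\le\theta$.

Fix one step of the design and drop the index $i$. Let $\nu(z)=\frac14\sum_{a,y}Q(z\mid a,y)$, and let $\|\cdot\|$ be the $L^2(\nu)$ norm. Define

$$\ell_\theta=\frac{k_1^\theta-k_0}{\nu}=\ell_0+\theta d,\qquad d=\frac{Q(\cdot\mid1,1)-Q(\cdot\mid0,1)}{\nu},$$

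where $k_0$ does not depend on $\theta$. Then $|\ell_\theta|\le4$, $|d|\le4$ and $f^\theta\ge\nu/5$. Since $f^\theta=k_0+m(\theta)\ell_\theta\nu$,

$$(f^\theta-f^0)/\nu=\{m(\theta)-m(0)\}\ell_0+m(\theta)\,\theta d.\tag{6}$$

In particular, $|f^\theta-f^0|\le30\theta f^\theta$. Apply Lemma 2 with $\theta=\Lambda/30$, $x=0$ and $\sigma=n+1$ to get

$$R\ge c\Lambda.\tag{7}$$

For bounded $n$, (7) implies both lower bounds in (a) and (b). From now on, let $n$ exceed a large absolute constant.

**Safe steps.** Put $B(\theta)=\sum_z\nu(z)(|\ell_\theta(z)|-8\epsilon)_+$. Because $e^\epsilon-1\le2\epsilon$ and $\min(k_0,k_1^\theta)\le4\nu$, we have $B(\theta)\le D^{0,1}+D^{1,0}$, with the right side computed under $P_\theta$. By Lemma 1, $EB(\theta)\le2\beta$ under $P_\theta$, for every cheating strategy.

Call a step *$\theta$-safe* if $B(\theta)\le\sqrt\beta$. This property is determined by the history. By Markov's inequality, under $P_\theta$ and any cheating strategy,

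$$\Pr(\text{some step is not }\theta\text{-safe})\le\gamma:=2n\sqrt\beta.\tag{8}$$

Note that $\gamma\le2n^{-2}$ and $\log(1/\gamma)\ge L/4$. Since $\sqrt\beta\le\epsilon^2$, a $\theta$-safe step has

$$\|\ell_\theta\|\le8\epsilon+\sqrt{4B(\theta)}\le10\epsilon.$$

Suppose a step is both $0$-safe and $v$-safe, where $0<v\le1/8$. This has two consequences. First, $v\|d\|=\|\ell_v-\ell_0\|\le20\epsilon$, and (6) gives

$$\mathrm{KL}(f^0\,\|\,f^v)\le5\|(f^v-f^0)/\nu\|^2\le10v^2(100\epsilon^2+\|d\|^2).\tag{9}$$

Second, for $0\le\theta\le v$, substituting $d=(\ell_v-\ell_0)/v$ in (6) gives

$$|f^\theta-f^0|\le(\theta/v)(|\ell_0|+|\ell_v|)\nu.$$

Hence

$$\text{(3) holds for }(P_0,P_\theta)\text{ with }u=80\epsilon\theta/v\text{ and }x=2\sqrt\beta.\tag{10}$$

**Counting scales.** Let $v_j=2^{-j}/8$ for $j\ge0$. Let $\sigma_j$ be the first step that is not both $0$-safe and $v_j$-safe, with $\sigma_j=n+1$ if there is none. Let $E_j$ be the event that $\sigma_j\le n$ and step $\sigma_j$ is not $v_j$-safe. This event is determined by $H_{\sigma_j}$.

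Write $\Pr_\theta$ and $E_\theta$ for probability and expectation under $P_\theta$ without cheaters. Let $G_j$ be the Kullback–Leibler divergence of the law of $H_{\sigma_j}$ under $\Pr_0$ from its law under $\Pr_{v_j}$. By the chain rule,

$$G_j=E_{\theta=0}\sum_{i<\sigma_j}\mathrm{KL}(f_i^0\,\|\,f_i^{v_j}).$$

A given step contributes to $G_j$ only if $v_j\|d\|\le20\epsilon$. Over such $j$, the terms $v_j^2\|d\|^2$ form a geometric series with sum at most $\frac43(20\epsilon)^2$. So by (9), one step contributes at most $6000\epsilon^2$ to all the $G_j$ together, and

$$\sum_{j\ge0}G_j\le6000\,n\epsilon^2.$$

Consequently, some $j\le64\cdot6000\,n\epsilon^2/L$ has $G_j\le L/64$. Fix this $j$.

By (8), $\Pr_{v_j}(E_j)\le\gamma$. The data processing inequality gives

$$\Pr\nolimits_0(E_j)\log(1/\gamma)\le G_j+\log2.$$

So $\Pr_0(E_j)\le1/16+4\log2/L\le1/8$. Applying (8) at $\theta=0$, we get $\Pr_0(\sigma_j\le n)\le1/8+\gamma\le1/4$.

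**Lower bound in (a).** Here $\Lambda\le\epsilon$, so $\theta=v_j\Lambda/(80\epsilon)\le v_j$. By (10), Lemma 2 applies with $\sigma=\sigma_j$ and $u=\Lambda$. It yields

$$R\ge\frac\theta8\ge c\,\frac{\Lambda}{\epsilon}\,e^{-Cn\epsilon^2/L}.$$

Combining this with (7) proves (a).

**Part (b).** Take $\theta=v_0=1/8$ and $\sigma=\sigma_0$. By (10), (3) holds with $u=80\epsilon\le\lambda$. Lemma 2(i) gives a cheating strategy under $P_{1/8}$ that brings the law of $H_{\sigma_0}$ within $nx=\gamma$ of its law under $\Pr_0$.

The design must remain private under this strategy. By (8), the event $E_0$ therefore has probability at most $\gamma$ under it, and so $\Pr_0(E_0)\le2\gamma$. Thus $\Pr_0(\sigma_0\le n)\le3\gamma\le1/4$, and Lemma 2(ii) gives $R\ge1/64$.

**Part (c).** Let $P$ have outcome mean $1/2$ in both arms. Let $P'$ raise the treated mean by $\Delta=\min\{1/4,\Lambda/(2\epsilon)\}$. Both laws lie in $\mathcal P_{1/4}$. Since $f'\ge\frac12\min_yQ(\cdot\mid1,y)$,

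$$|f-f'|=\tfrac\Delta2\,|Q(\cdot\mid1,1)-Q(\cdot\mid1,0)|\le\Delta(e^\epsilon-1)f'\le2\epsilon\Delta f'.$$

Lemma 2, with $x=0$ and $\sigma=n+1$, gives error at least $\Delta/4$. ∎

### A.4 Proof of Theorem 4

**Part (a).** Running Step 1 at the smaller level $r$ only strengthens its privacy, and it uses $n_0=O(r^{-2}\log^2n)=o(n)$ participants. With probability at least $1-\beta$, the final intervals contain the $\pi_y$ and have width at most $r$. We work on this event.

Suppose $\tau\ne0$, and consider $(b,s)=(1-m,1/M)$. Then $|g_{b,s}|\le1$. By (2), all the numbers $s(2t-1)(y-b)$ with $t\in I_y$ equal $\tau/(2M)+O(r)$. Moreover, $|\tau|/(2M)\le|2\pi_1-1|<1$. As $r=o(\epsilon)$, this pair is certified for large $n$, so the chosen $s$ is at least $1/M$.

Conversely, evaluate the certification inequalities for the chosen pair at $t=\pi_1$ and $t'=\pi_0$. By (2),

$$s\,\frac{|\tau|\,|1-m-b|}{2m(1-m)}\le2(e^\epsilon-1).$$

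So $b\to1-m$. Since $s\le1/\max(b,1-b)$, we conclude that $s\to1/M$.

If $\tau=0$, then $\pi_0=\pi_1=1/2$ and the pair $(1/2,2)$ is certified for large $n$. Since $s\le2$ always, $s=2$.

Given Step 1, $\widehat\tau$ is an average of $n_1$ i.i.d. bounded variables with mean $\tau$ and variance $4/s^2-\tau^2\to V>0$. The Berry–Esseen theorem gives the limit law.

**Part (b).** Replacing $Y$ by $1-Y$ if necessary, assume $m=M$. Hold $\pi_0$ fixed and replace $\pi_1$ by $\pi_1+\theta$, so that

$$m(\theta)=\frac{1/2-\pi_0}{\pi_1+\theta-\pi_0},\qquad\tau(\theta)=2\{1-m(\theta)\}(1-2\pi_0).$$

This family is well defined near $\theta=0$ because $\tau\ne0$ implies $\pi_1\ne\pi_0$. It satisfies $\tau'(0)=4m^2$. For the rest of this proof, constants may depend on $P$.

Define $\nu$, $d$, $\ell_\theta$ and $B(\theta)$ as in Section A.3. As before, $E_\theta B(\theta)\le2\beta$. Therefore

$$E_\theta\|\ell_\theta\|^2\le128\epsilon^2+16\beta\to0,$$

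uniformly over steps and over small $\theta$.

The conditional Fisher information of one report is $\sum_z\nu^2\{m(\theta)d+m'(\theta)\ell_\theta\}^2/f^\theta$. The cells of $P_\theta$ are bounded below, so $f^\theta\ge c\nu$ and $|\nu d|\le Ck_1^\theta$. Also $|f^\theta-k_1^\theta|\le\nu|\ell_\theta|$. Hence this information is at most

$$m(\theta)^2\sum_z\frac{(\nu d)^2}{k_1^\theta}+C\|\ell_\theta\|\le\frac{m(\theta)^2}{(\pi_1+\theta)(1-\pi_1-\theta)}+C\|\ell_\theta\|.$$

The last inequality holds because the sum is the Fisher information of a Bernoulli$(\pi_1+\theta)$ variable after passing through $Q(\cdot\mid\cdot,1)$.

The information in $T$ is the sum of the expected conditional informations. For $|\theta|\le h/\sqrt n$, it is thus at most $n[m^2/\{\pi_1(1-\pi_1)\}+o(1)]$.

We use the van Trees inequality (Gill and Levit, 1995). For a smooth prior vanishing at the ends of its support, it bounds the Bayes mean squared error below by $\{E\tau'(\theta)\}^2$ divided by the sum of the expected Fisher information and the information of the prior. A squared-cosine prior on $|\theta|\le h/\sqrt n$ has information $O(n/h^2)$. Since $\|P_\theta-P\|_1\le C|\theta|$, letting $n\to\infty$ and then $h\to\infty$ gives the lower bound

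$$16m^2\pi_1(1-\pi_1)=4m^2-\tau^2,$$

where the equality follows from (2).

For attainment, the argument in (a) gives $s\ge1/M(P')$ with probability at least $1-\beta$, uniformly over $P'$ near $P$. Otherwise $s\ge\epsilon/2$. Hence

$$nE_{P'}\{\widehat\tau-\tau(P')\}^2\le\frac n{n_1}\{4M(P')^2-\tau(P')^2+16\beta/\epsilon^2\},$$

which tends to $4M^2-\tau^2$. ∎

### A.5 Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* The quantity $\Gamma/2$ is the sup-norm distance from the function $y\mapsto(2\pi_y-1)y$ to the span of $1$ and $2\pi_y-1$. By linear programming duality, there are weights $\omega_y$ with

$$\sum_y|\omega_y|\le2,\qquad\sum_y\omega_y=\sum_y\omega_y(2\pi_y-1)=0,\qquad\sum_y\omega_y(2\pi_y-1)y=\Gamma.$$

In particular, $|\omega_y|\le1$. Put $\theta=\frac12\min\{\kappa,\Lambda/\epsilon\}$. Let $P'$ have the same $\pi_y$ as $P$ and outcome probabilities $m_y+\theta\omega_y$. Then $P'(A=1)=1/2$ and $P'\in\mathcal P_{\kappa/2}$. By (1), $\tau(P')-\tau(P)=2\theta\Gamma$.

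The laws $k_y$ are the same under $P$ and $P'$, and $\min_yk_y\le f'$. Therefore

$$|f'-f|\le\theta\big(\max_yk_y-\min_yk_y\big)\le2\epsilon\theta f'+\sum_{y,y'}(k_y-e^\epsilon k_{y'})_+.$$

Let $\sigma$ be the first step with $\sum_{y,y'}D_i^{y,y'}>\sqrt\beta$. By Lemma 1 and Markov's inequality, $\Pr(\sigma\le n)\le nK^2\sqrt\beta\le1/4$ under $P$. Lemma 2, with $u=2\epsilon\theta\le\Lambda$ and $x=\sqrt\beta$, gives error at least $\theta\Gamma/2$. ∎

*Proof of Corollary 1.* For the first claim, apply the upper bound in Theorem 3(a) with $\lambda=\zeta\epsilon$. For $C$ large enough, the exponential term is at most $\epsilon$. Then use $|\tau-\tau_{\rm all}|\le2\lambda$.

For the second claim, apply Theorem 3(c) with $\lambda=\zeta\epsilon$. In its proof, the cheaters can be given the same potential-outcome law as the non-cheaters, so that $\tau=\tau_{\rm all}$ in both settings. ∎

## References

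Acharya, J., Sun, Z., and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. arXiv:2104.10740.

Ambainis, A., Jakobsson, M., and Lipmaa, H. (2004). Cryptographic randomized response techniques. *Public Key Cryptography*.

Cheu, A., Smith, A., and Ullman, J. (2021). Manipulation attacks in local differential privacy. *IEEE Symposium on Security and Privacy*.

Clark, S. J. and Desharnais, R. A. (1998). Honest answers to embarrassing questions: Detecting cheating in the randomized response model. *Psychological Methods*, 3.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

Kancharla, M. and Kang, H. (2021). A robust, differentially private randomized experiment for evaluating online educational programs with sensitive student data. arXiv:2112.02452.

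Kifer, D. and Machanavajjhala, A. (2014). Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 39.

Leysieffer, F. W. and Warner, S. L. (1976). Respondent jeopardy and optimal designs in randomized response models. *Journal of the American Statistical Association*, 71.

Lopuhaä-Zwakenberg, M. and Goseling, J. (2021). The privacy-utility tradeoff of robust local differential privacy. arXiv:2101.09139.

Moran, T. and Naor, M. (2006). Polling with physical envelopes: A rigorous analysis of a human-centric protocol. *EUROCRYPT*.

Ohnishi, Y. and Awan, J. (2025). Locally private causal inference for randomized experiments. *Journal of Machine Learning Research*, 26.

Rassouli, B. and Gündüz, D. (2021). On perfect privacy. *IEEE Journal on Selected Areas in Information Theory*, 2.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 12.

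Strack, P. and Yang, K. H. (2024). Privacy-preserving signals. *Econometrica*, 92.

Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60.

Yu, J.-W., Tian, G.-L., and Tang, M.-L. (2008). Two new models for survey sampling with sensitive characteristic: Design and analysis. *Metrika*, 67.
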